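# Minimax estimation for multi-index and partially linear multi-index integrated models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-index and partially linear multi-index regressions with integrated regressors and an unknown link function are studied. With three or more indices the index process is transient, and the link cannot be estimated consistently. We show that the parameters can still be estimated, and we determine their minimax rate for every number $r$ of indices. Over smooth Lipschitz links that vary in all directions on every large ball, the rate is $n^{-1}$, $n^{-1}\sqrt{\log n}$, $n^{-3/4}$, $(n\log n)^{-1/2}$ and $n^{-1/2}$ for $r=1,2,3,4$ and $r\ge5$, respectively. Super-consistent estimation is therefore possible if and only if there are at most four indices. The rates are governed by the self-intersections of the index process. They are attained by an explicit matching estimator which, for $r\le4$, allows endogenous and serially correlated errors.

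## 1. Introduction

Nonparametric regression with integrated time series is well understood when the unknown function has one nonstationary argument; see Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009). That theory rests on recurrence: the regressor keeps returning to the point at which the function is estimated. A random walk in three or more dimensions is transient, so the curse of dimensionality destroys consistency altogether. The usual remedy is to impose a structure whose nonparametric components have recurrent arguments. Examples are additive models [Schienle (2011)], functional coefficient models [Gao and Phillips (2013)] and the single-index models of Dong, Gao and Tjøstheim (2016).

This paper asks how far the dimension has to be reduced. We consider the partially linear multi-index model

$$y_t=\beta_0^\top x_{2t}+g(x_{1t}+\theta_0x_{2t})+e_t,\qquad t=1,\dots,n. \tag{1.1}$$

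Here $x_t=(x_{1t}^\top,x_{2t}^\top)^\top$ is an integrated process of dimension $d=r+p$, with $x_{1t}\in\mathbb R^r$, $x_{2t}\in\mathbb R^p$ and $r,p\ge1$. The vector $\beta_0$, the $r\times p$ matrix $\theta_0$ and the link $g:\mathbb R^r\to\mathbb R$ are unknown. Every $r$-dimensional index space has this triangular form after the regressors are reordered, and linear terms in the indices are absorbed into $g$. When $\beta_0$ is known to vanish we obtain the multi-index model

$$y_t=g(x_{1t}+\theta_0x_{2t})+e_t. \tag{1.2}$$

The motivation comes from linear cointegration, where long-run parameters are estimated at rate $n^{-1}$ in any dimension and in spite of endogeneity [Stock (1987)]. One would like to know how much of this survives when the functional form is unknown. Profile methods estimate $g$ along with the parameters, so they give no answer for $r\ge3$.

Our main finding is that the minimax rate for $\theta_0$ in both models, and for $\beta_0$ in model (1.1), is

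$$\rho_n=\begin{cases}n^{-1},&r=1,\\ n^{-1}(\log n)^{1/2},&r=2,\\ n^{-3/4},&r=3,\\ (n\log n)^{-1/2},&r=4,\\ n^{-1/2},&r\ge5.\end{cases} \tag{1.3}$$

The upper and lower bounds match, logarithms included, and the rate does not depend on $p$. Estimating the parameters does not require the index to return to a fixed point. It requires only that the index come close to some of its own earlier values. The critical dimension for this is four [Erdős and Taylor (1960), Lawler (1991)], whereas the critical dimension for recurrence is two.

The closest earlier work is Dong, Gao and Tjøstheim (2016). They treat one index and an unknown integrable link, and obtain the rate $n^{-3/4}$ for the normalised index estimator. They explain this rate by the freedom of the regressors to move in directions orthogonal to the index, and that observation is our starting point. Chang and Park (2003) and Dong, Gao, Peng and Tu (2021, 2023) study integrated index models with known links. To our knowledge, neither a consistent estimator for an unknown nonadditive link of three or more integrated indices nor a minimax lower bound for these models has been available.

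Section 2 gives the estimator and the assumptions. Section 3 states the main results, Section 4 shows what cannot be estimated, and Section 5 concludes. Appendix A contains lemmas, and Appendix B the proofs of the main results.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_j$ is the $L^j$ norm. Dots denote gradients and Hessians, $[a]$ is the integer part of $a$, and $B(u,R)$ is a closed ball. Positive constants $c,C$ may change from line to line. They depend only on $d$, the kernels, and the constants $q,L$ of Section 2.3.

## 2. Estimation procedure and assumptions

Let $L\ge1$ be the bound in Section 2.3. For $j\in\{r,d\}$, take a smooth even probability density $\kappa$ on $\mathbb R^j$ supported in $B(0,L^{-3}/4)$, and put $K=\kappa*\kappa$. The dimension will be clear from the argument. Define

$$S(y,w)=\begin{pmatrix}-yK(w)\\ \tfrac12y^2\dot K(w)\end{pmatrix},\qquad J(y,w)=\begin{pmatrix}K(w)&-y\dot K(w)^\top\\ -y\dot K(w)&\tfrac12y^2\ddot K(w)\end{pmatrix}.$$

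These are the score and Hessian at $(\delta_0,\delta_1)=0$ of the pairwise loss $\frac12(y-\delta_0)^2K(w+\delta_1)$. The bandwidth does not shrink with $n$. The bias is controlled instead by the symmetry $S(-y,-w)=-S(y,w)$.

### 2.1. Estimation procedure for partially linear multi-index models

Let $\vartheta$ be the $(1+r)\times p$ matrix with first row $\beta^\top$ and remaining rows $\theta$.

*Step 1: a pilot estimator.* For a lag $k$ and a positive function $\tilde\psi$, put $n_1=[n/2]-k$ and

$$\tilde J=\frac1{n_1}\sum_{s=1}^{n_1}\frac{J(y_{s+k}-y_s,\;x_{s+k}-x_s)}{\tilde\psi(x_{s+k}-x_s)},\qquad \tilde\vartheta_n=\tilde J_{11}^{-1}\tilde J_{12}. \tag{2.1}$$

The matrix is partitioned after its first $1+r$ rows and columns. We set $\tilde\vartheta_n=0$ if $\tilde J_{11}$ is singular.

If $r\le4$, take $k=[n^{1/(d+2)}]$ and $\tilde\psi\equiv1$.

If $r\ge5$, take $k$ fixed and large. Form $k$ disjoint groups of $[n/(2k)]$ differences $x_t-x_{t-1}$ with $t>[n/2]$, and let $\hat\varphi_1,\dots,\hat\varphi_k$ be their empirical characteristic functions. Put

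$$\hat\psi(w)=(2\pi)^{-d}\int_{\|\omega\|\le n^{1/d}}e^{-i\omega^\top w}\prod_{j=1}^k\hat\varphi_j(\omega)\,d\omega,\qquad\tilde\psi=\max(\hat\psi,k^{-d}).$$

In this case the procedure ends here, with $\hat\vartheta_n=\tilde\vartheta_n$.

*Step 2: matching at increasing lags, for $r\le4$.* A *block of scale $m$* is a time interval $(\tau,\tau+10m]$. Put

$$I_1=(\tau+2m,\tau+3m],\qquad I_2=(\tau+7m,\tau+8m],\qquad \chi(x)=\big(1-\|x-x_\tau\|/\sqrt m\big)_+ .$$

With $y_t(\beta)=y_t-\beta^\top x_{2t}$ and $u_t(\theta)=x_{1t}+\theta x_{2t}$, the score of the block is

$$T(\vartheta)=m^{r/2-3}\sum_{s\in I_1}\sum_{t\in I_2}\chi(x_s)\chi(x_t)\,S\big(y_t(\beta)-y_s(\beta),\,u_t(\theta)-u_s(\theta)\big)(x_{2t}-x_{2s})^\top. \tag{2.2}$$

A *stage of size $N$*, where $N$ is a power of two, is an interval of length $10N$. Its score $G(\vartheta)$ is defined as follows.

- For $r\le3$, the stage is one block of scale $N$, and $G=T$.
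- For $r=4$ and each power of two $m\in[N^{3/5},N^{3/4}]$, divide the stage into $N/m$ blocks of scale $m$ and let $G_m$ be the average of their scores. Then $G$ is the average of the $G_m$.

Fix a step size $\alpha>0$ and an integer $\nu\ge1$. Let $N_1\le N_2\le\cdots$ list the powers of two in $[k^{1/3},n/(40\nu)]$, each repeated $\nu$ times. Lay stages of these sizes end to end from time $[n/2]$; their total length is at most $n/2$. With $G^{(j)}$ the score of stage $j$, iterate

$$\vartheta_1=\tilde\vartheta_n,\qquad \vartheta_{j+1}=\vartheta_j-\alpha\,G^{(j)}(\vartheta_j). \tag{2.3}$$

The estimator $\hat\vartheta_n$, with components $\hat\beta_n$ and $\hat\theta_n$, is the last iterate.

Several ingredients come from the stationary literature. Kernel-weighted pairwise differences are studied by Honoré and Powell (2005). The pilot is related to the methods of Li (1992) and Samarov (1993), and root-$n$ estimation of the density of a sum goes back to Frees (1994). Recursion (2.3) is of Robbins and Monro (1951) type. Enlarging the window as the estimate improves is the idea of Hristache, Juditsky, Polzehl and Spokoiny (2001).

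### 2.2. Estimation procedure for multi-index models

For model (1.2), set $\beta=0$ and $\vartheta=\theta$. Delete the first entry of $S$ and the first row and column of $J$, and partition $\tilde J$ after $r$ rows and columns. Nothing else changes.

### 2.3. Assumptions

Fix an integer $q\ge1$.

**Assumption A.**

(a) The random elements $\varepsilon_t$, $t\in\mathbb Z$, are i.i.d., and $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$. The vector $v_t\in\mathbb R^d$ is a fixed function of $\varepsilon_t$, and $(\eta_t,e_t)\in\mathbb R^{d+1}$ is a fixed function of $(\varepsilon_{t-q+1},\dots,\varepsilon_t)$. Moreover, with $W_0$ measurable with respect to $\mathcal F_0$,
$$x_t=W_t+\eta_t,\qquad W_t=W_{t-1}+v_t .$$

(b) $Ev_t=0$ and $Ee_t=0$. The fourth moments of $\|v_t\|$, $\|\eta_t\|$, $|e_t|$ and $\|W_0\|$ are at most $L$.

(c) The characteristic function of $v_t$ satisfies $|\varphi(\omega)|\le(1+\|\omega\|^2)^{-1/L}$.

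(d) If $r\ge5$, then $\eta_t=0$ and $\{e_t\}$ is independent of $\{v_t\}$.

**Remark 2.1.** The distributions are unknown. Condition (c) holds for some $L$ whenever $v_t$ has a nonsingular covariance matrix and $\varphi$ decays at some polynomial rate. For $r\le4$, the Beveridge–Nelson decomposition shows that (a) covers regressors whose differences are finite-order moving averages. The errors may be serially correlated and may share innovations with the regressors.

Write $\mathbf g=(1,\dot g^\top)^\top$ in model (1.1) and $\mathbf g=\dot g$ in model (1.2).

**Assumption B.**

(a) $\|\beta_0\|$, $\|\theta_0\|$ and $\sup_u\|\dot g(u)\|$ are at most $L$, and $\dot g$ is $L$-Lipschitz.

(b) For all $u\in\mathbb R^r$ and $R\ge L\log(2+\|u\|)$, the average of $\mathbf g\mathbf g^\top$ over $B(u,R)$ is at least $L^{-1}I$.

**Remark 2.2.** Condition (b) is the identification condition. It says that all $r$ indices remain relevant wherever the regressors wander. For $L$ large it holds for any linear function plus a smooth periodic function that is not constant along any direction. In model (1.2) with $r=1$ it holds whenever $|\dot g|$ is bounded away from zero. Lemma A.8 gives irregular examples. Integrable links are excluded, and Section 4 shows that for $r\ge3$ they have to be.

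Let $\mathcal P$ be the set of data generating processes satisfying Assumptions A and B in the model under consideration.

## 3. Asymptotic theory

### 3.1. Rates of convergence

**Theorem 3.1.** *Consider model (1.1) or (1.2). The constants $\alpha,\nu$ (for $r\le4$) and $k$ (for $r\ge5$) can be chosen, depending only on $d,q,L$ and the kernels, so that*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}P\big(\|\hat\vartheta_n-\vartheta_0\|>M\rho_n\big)=0 .$$

The result is global, in that no consistent starting value is assumed. No instruments are used.

**Remark 3.1.** The rates can be understood informally as follows. Suppose the index returns close to its current value after about $m$ periods. By then $x_{2t}$ has moved by order $\sqrt m$, so the two responses carry information of order $m$ about the parameters. The probability of such a return at some lag in $[m,2m]$ is of order $1$ for $r=1$, $1/\log m$ for $r=2$, and $m^{1-r/2}$ for $r\ge3$. Summing over observations and dyadic lags gives $\rho_n^{-2}$.

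The longest lags dominate for $r\le3$, and the shortest for $r\ge5$. For $r=4$ all dyadic lags contribute equally, which is why Step 2 averages over scales.

**Remark 3.2.** The rate for $r=3$ is the fast rate of Dong, Gao and Tjøstheim (2016). In both settings about $\sqrt n$ observations carry information of order $n$ each. In theirs these are the visits to the effective support of the link. Here they are the long-range self-intersections of the index.

### 3.2. Optimality

No estimator does better, even if the errors are exogenous and all distributions are known.

**Theorem 3.2.** *Let $L\ge L_0$, where $L_0$ depends only on $d$. Let $W_0=\eta_t=0$, let $v_t$ have any law allowed by Assumption A, and let the $e_t$ be i.i.d. $N(0,1)$ and independent of $\{v_t\}$. Then, in both models and for all large $n$,*

$$\inf_{\bar\theta_n}\,\sup_{(\vartheta_0,g)}P\big(\|\bar\theta_n-\theta_0\|\ge c\rho_n\big)\ge\tfrac13 .$$

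*The infimum is over all estimators, and the supremum is over Assumption B. The same bound holds for $\beta_0$ in model (1.1). The supremum may be restricted to infinitely differentiable links whose derivatives of each positive order are bounded by a constant depending only on $r$ and that order.*

Thus additional smoothness of the link does not improve the rates. The two theorems together give the following.

**Corollary 3.1.** *For $L\ge L_0$, the minimax rate over $\mathcal P$ is $\rho_n$. An estimator with $\sqrt n(\bar\theta_n-\theta_0)\to_P0$ uniformly over $\mathcal P$ exists if and only if $r\le4$.*

## 4. The link function and the integrable class

Theorem 3.1 holds although, for $r\ge3$, the link itself is out of reach.

**Theorem 4.1.** *Let $r\ge3$, and let $L$, the regressors and the errors be as in Theorem 3.2.*

(1) *Even if $\vartheta_0$ is known, no estimator of $g(u)$ at a given point $u$ is consistent for all links satisfying Assumption B.*

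(2) *If instead $g$ is bounded and square integrable, then no estimator of $\theta_0$ is consistent at two distinct values of $\theta_0$, even if $g$ and $\beta_0$ are known.*

By part (2), the theory for integrable links has no counterpart with three or more indices. Some persistence of the link, such as Assumption B(b), is needed.

## 5. Conclusions

The minimax rate for the parameters of multi-index and partially linear multi-index integrated models has been found for every number of indices. Consistent estimation of the link fails from three indices on. Super-consistent estimation of the parameters fails only from five on, and root-$n$ estimation remains possible after that.

The results concern rates, and the tuning constants depend on the bounds defining the model class. Limit distributions, data-driven tuning, infinite-order short-run dynamics, and endogeneity when $r\ge5$ are not treated.

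## Appendix A: Lemmas

The upper bounds are written for model (1.1). For model (1.2), delete the first coordinate throughout.

Put $\sigma^2=Ee_t^2$, $V_t=W_t-W_{t-q}+\eta_t$ and $f(x)=\beta_0^\top x_2+g(x_1+\theta_0x_2)$. For $t-s\ge q$,

$$x_t-x_s=-\eta_s+(W_{t-q}-W_s)+V_t, \tag{A.1}$$

and $\mathcal F_s$, $W_{t-q}-W_s$ and $(V_t,e_t)$ are independent. We often use the coordinates $(u,z)=(x_1+\theta_0x_2,\,x_2)$. This change of variables has determinant one, and it and its inverse have bounded norm.

By Assumption B(a), both $(\kappa*\dot g)(u)$ and the first $r$ coordinates of $(\kappa*\dot f)(x)$ lie within $1/(2L)$ of $\dot g(u)$. By the triangle inequality in $L^2$, Assumption B(b) therefore holds for these smoothed gradients with $(4L)^{-1}I$ in place of $L^{-1}I$. We call this the *smoothed form* of B(b).

**Lemma A.1.** *There is $k_0$ such that, for $k\ge k_0$, $v_1+\dots+v_k$ has a density $\psi_k$ with*

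$$\psi_k\le Ck^{-d/2},\qquad\|\dot\psi_k\|\le Ck^{-(d+1)/2},\qquad \psi_k\ge ck^{-d/2}\ \text{ on }B(0,2\sqrt k).$$

*Its $u$-marginal is at most $Ck^{-r/2}$. If $\phi_k$ is the normal density with the same mean and covariance, then $\|\psi_k-\phi_k\|_1\to0$ uniformly over Assumption A.*

*Proof.* The upper bounds follow from Fourier inversion and A(c). Conditions A(b) and A(c) give $2L^{-1}I\le\Sigma:=Ev_tv_t^\top\le CI$ and, for $k\ge k_0$,

$$|\varphi(\omega/\sqrt k)^k-e^{-\omega^\top\Sigma\omega/2}|\le\min\{C\|\omega\|^3k^{-1/2},\;2(1+\|\omega\|^2/k_0)^{-k_0/L}\}.$$

For $k_0$ large, dominated convergence gives $k^{d/2}\|\psi_k-\phi_k\|_\infty\to0$ uniformly. This gives the lower bound, after increasing $k_0$. It also gives the last assertion, since $\|\psi_k-\phi_k\|_1=2\int(\phi_k-\psi_k)_+$. ∎

For a vector $\omega$ of any dimension, define $\gamma(\omega)=\min(m,\|\omega\|^{-2})1\{\|\omega\|\le1\}$.

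**Lemma A.2.** *Let $I$ consist of $m$ consecutive times. Then $E|\sum_{t\in I}\xi_te^{i\omega^\top x_t}|^2$ is at most $Cm(1+\gamma(\omega))$ if $\xi_t=1$. It is at most $Cm$ if $\xi_t=e_t$ or $\xi_t=e_t^2-\sigma^2$.*

*Proof.* Expand the square. Pairs with $|t-s|<q$ contribute at most $Cm$. By (A.1), a pair with $t-s\ge q$ contributes

$$E(\xi_se^{-i\omega^\top\eta_s})\;\varphi(\omega)^{t-s-q}\;E(\xi_te^{i\omega^\top V_t}).$$

When $E\xi_t=0$, each outer factor has modulus at most $C\min(1,\|\omega\|)$. Now sum the geometric series, which has at most $m$ terms, using $1-|\varphi(\omega)|\ge c\min(1,\|\omega\|^2)$. ∎

**Lemma A.3.** *Let $F$ be $g$ or $f$. Put $D_wF(x)=F(x+w)-F(x)$ and $\mathbf F_*=(1,(\kappa*\dot F)^\top)^\top$. If $\pi$ is Lipschitz and $\pi,\dot\pi$ are integrable, then*

$$\iint\pi(x)S(D_wF(x),w)\,dw\,dx=O(\|\dot\pi\|_1),$$

$$\iint\pi(x)J(D_wF(x),w)\,dw\,dx=\int\pi\,\mathbf F_*\mathbf F_*^\top+O(\|\dot\pi\|_1).$$

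*Proof.* A translation of length at most one changes $\pi$ by at most $\|\dot\pi\|_1$ in $L^1$. The substitution $(x,w)\mapsto(x+w,-w)$ translates $\pi$ and reverses the sign of $S$. This proves the first assertion.

In the second, the corner entry is $\int\pi$. Integration by parts shows that the rest of the first column is $\int\pi\,(K*\dot F)=\int(\kappa*\pi)(\kappa*\dot F)$, which has the required form.

The remaining block is $\int\ddot QK$, where $Q(w)=\frac12\int\pi(D_wF)^2$. Differentiating

$$\dot Q(w)=\int\pi(x-w)[F(x)-F(x-w)]\dot F(x)\,dx$$

gives $\ddot Q(w)=\int\pi(x-w)\dot F(x)\dot F(x-w)^\top dx+O(\|\dot\pi\|_1)$ for $\|w\|\le1$. Since $K=\kappa*\kappa$ and $\kappa$ is even, the block equals

$$\iiint\pi(x+b)\dot F(x+a)\dot F(x+b)^\top\kappa(a)\kappa(b)\,da\,db\,dx+O(\|\dot\pi\|_1).$$

Finally, replace $\pi(x+b)$ by $\pi(x)$. ∎

In the next two lemmas $r\le4$, the scale $m$ is large, and time is counted from the start of the block. We write $E_0=E(\cdot\mid\mathcal F_0)$ and $T=T(\vartheta_0+\Delta)$, where $\Delta$ is $\mathcal F_0$-measurable and

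$$\|\Delta\|\le m^{-3/5}. \tag{A.2}$$

Write $x_s=(u,z)$, $x_t=(u',z')$ and $\delta=(\delta_0,\delta_1^\top)^\top=\Delta(z'-z)$. The summand in (2.2) is then

$$\chi(u,z)\chi(u',z')\,S\big(g(u')-g(u)-\delta_0+e_t-e_s,\;u'-u+\delta_1\big)(z'-z)^\top. \tag{A.3}$$

It vanishes unless both points are within $C\sqrt m$ of $x_0$ and $\|u'-u\|\le C$. This region has volume at most $Cm^{r/2+p}$. On it, $\|\delta\|\le C\sqrt m\|\Delta\|$ and (A.3) is bounded by $C\sqrt m(1+e_s^2+e_t^2)$.

**Lemma A.4.** *We have*

$$E_0T=\mathcal H(\Delta)+O(m^{-1}+m^{-1/10}\|\Delta\|),$$

*where $\|\mathcal H(\Delta)\|\le C\|\Delta\|$ and $\langle\mathcal H(\Delta),\Delta\rangle\ge c\|\Delta\|^21_{\mathcal A}$. Here*

$$\mathcal A=\{\|\eta_0\|\le\sqrt m,\ \log(2+\|x_0\|)\le m^{1/4}\}.$$

*Proof.* Condition on $\mathcal F_0$ and the innovations in $(s-q,s]\cup(t-q,t]$. Then $(x_s,x_t)$ has density

$$\psi_{s-q}(x-W_0-V_s)\,\psi_{t-s-q}(x'-x+\eta_s-V_t).$$

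Deleting $V_s,V_t,\eta_s$ changes this density by at most $Cm^{-d-1/2}(\|V_s\|+\|V_t\|+\|\eta_s\|)$. The resulting change in $E_0T$ is at most

$$Cm^{r/2-3}\cdot m^2\cdot m^{1/2}\cdot m^{r/2+p}\cdot m^{-d-1/2}=C/m. \tag{A.4}$$

We can now average over $e_s$ and $e_t$. This replaces $S$ by

$$\bar S(y,w)=S(y,w)+(0,\sigma^2\dot K(w)^\top)^\top .$$

The weight $\chi(x)\chi(x')\psi_{s-q}(x-W_0)\psi_{t-s-q}(x'-x)$ is bounded by $Cm^{-d}$ and has Lipschitz constant at most $Cm^{-d-1/2}$. Setting $u'=u$ in it therefore costs (A.4) again. Call the result $\pi_{st}(u;z,z')$. The term containing $\sigma^2$ now integrates to zero over $w=u'-u$.

On bounded sets,

$$S(y-\delta_0,w+\delta_1)=S(y,w)+J(y,w)\delta+O(\|\delta\|^2).$$

The remainder contributes $O(\sqrt m\|\Delta\|^2)=O(m^{-1/10}\|\Delta\|)$. Apply Lemma A.3 in the variable $u$, with $z,z'$ fixed. Its error terms are bounded by (A.4), and its main term is

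$$\mathcal H(\Delta)=m^{r/2-3}\sum_{s,t}\iiint\pi_{st}(u;z,z')\,\mathbf g_*(u)\mathbf g_*(u)^\top\Delta(z'-z)(z'-z)^\top\,du\,dz\,dz' .$$

Hence $\|\mathcal H(\Delta)\|\le C\|\Delta\|$. The integrand of $\langle\mathcal H(\Delta),\Delta\rangle$ is $\pi_{st}\{\mathbf g_*^\top\Delta(z'-z)\}^2\ge0$.

On $\mathcal A$, Lemma A.1 gives $\pi_{st}\ge cm^{-d}$ whenever $u,z,z'$ lie within $c_1\sqrt m$ of $u_0,z_0,z_0$, for a small constant $c_1$. The smoothed form of B(b) applies to $B(u_0,c_1\sqrt m)$. Integrating over these three balls gives

$$\langle\mathcal H(\Delta),\Delta\rangle\ge c\,m^{r/2-1}\,m^{-d}\,m^{r/2}\,m^{p+1}\|\Delta\|^2=c\|\Delta\|^2 .\qquad∎$$

The next lemma is the source of the rates. Fourier methods for intersection functionals are classical; see Rosen (1983).

**Lemma A.5.**

(1) *If $r\le3$, then $E_0\|T\|^2\le C(\|\Delta\|^2+\rho_m^2)$. If $r=4$, then $E_0\|T\|^2\le C/m$.*

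(2) *If $r=4$, there are $\sigma$-fields $\mathcal G_1,\mathcal G_2\supset\mathcal F_0$ such that $(W_t,x_t,y_t)$ is $\mathcal G_1$-measurable for $t\le5m$ and $\mathcal G_2$-measurable for $t\ge5m$, and*
$$E_0\|E(T\mid\mathcal G_i)\|^2\le Cm^{-7/6},\qquad i=1,2.$$

*Proof.* We treat one entry of $T$ and keep the same letter for it.

*Step 1: reduction to a Fourier integral.* Replace $x_s$ by $b+x_s-W_m$ for $s\in I_1$, and $x_t$ by $b'+x_t-W_{6m}$ for $t\in I_2$, in (A.3). Call the resulting statistic $T(b,b')$, so that $T=T(W_m,W_{6m})$.

Given $\mathcal F_0$, the random function $T(\cdot,\cdot)$ depends only on the innovations in $(m,3m]\cup(6m,8m]$. Given these as well, $(W_m,W_{6m})$ has density at most $Cm^{-d}$. Therefore

$$E_0T^2\le C\,\mathcal N(T)^2,\qquad \mathcal N(T)^2:=m^{-d}E_0\iint T(b,b')^2\,db\,db'. \tag{A.5}$$

Expand (A.3) in the errors. This writes $T(b,b')$ as a sum of at most six terms

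$$m^{(r-5)/2}\sum_{s,t}\xi_s\xi'_t\,A(b+x_s-W_m,\;b'+x_t-W_{6m}).$$

Each of $\xi,\xi'$ is $1$, $e$ or $e^2-\sigma^2$. Each $A$ is $\mathcal F_0$-measurable, bounded by $C$, and supported in the region described after (A.3).

The Fourier transform of such a term is the transform of $A$, multiplied by $m^{(r-5)/2}$ and by two independent exponential sums. Apply Plancherel's identity and Lemma A.2. Since $\gamma$ is nonincreasing in the norm, we may evaluate it at the frequencies dual to $u$ and $u'$ alone. Then undo the transform in $(z,z')$, which ranges over a set of volume at most $Cm^p$. The value of $\mathcal N^2$ for the term is thus at most

$$Cm^{-3}\sup_{z,z'}\iint_{\mathbb R^{2r}}|\hat A(\omega,\omega')|^2\,\Gamma(\omega)\Gamma'(\omega')\,d\omega\,d\omega'. \tag{A.6}$$

Here $\hat A$ is the transform in $(u,u')$. The factor $\Gamma$ is $1+\gamma$ if $\xi=1$ and is $1$ otherwise, and $\Gamma'$ is defined in the same way from $\xi'$.

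*Step 2: use of antisymmetry.* Fix $z,z'$ and put $A_w(u)=A(u-w/2,u+w/2)$. Then

$$\hat A(\omega,\omega')=\int_{\|w\|\le C}e^{i(\omega-\omega')^\top w/2}\,\hat A_w(\omega+\omega')\,dw. \tag{A.7}$$

So $|\hat A(\omega,\omega')|\le\Lambda(\omega+\omega')$, where $\Lambda=\int|\hat A_w|\,dw$. Plancherel's identity and Minkowski's inequality give $\|\hat A\|_2^2+\|\Lambda\|_2^2\le Cm^{r/2}$.

Put $\mu=m^{-1/2}+m^{1/2}\|\Delta\|$, so that $\mu\le2m^{-1/10}$. For the term with $\xi=\xi'=1$, $A$ is an entry of

$$m^{-1/2}\chi(u,z)\chi(u',z')\,\bar S\big(g(u')-g(u)-\delta_0,\;u'-u+\delta_1\big)(z'-z)^\top .$$

The function $\bar S$ is odd and locally Lipschitz, and $\chi$ is $Cm^{-1/2}$-Lipschitz. Hence $|A_w+A_{-w}|\le C\mu$. For this term, add $\mu^{-1}\int|\hat A_w+\hat A_{-w}|\,dw$ to $\Lambda$; the bound on $\|\Lambda\|_2$ still holds. Writing the exponential in (A.7) as $1+O(\|\omega\|+\|\omega'\|)$ gives

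$$|\hat A(\omega,\omega')|\le C(\|\omega\|+\|\omega'\|+\mu)\,\Lambda(\omega+\omega').$$

We use this bound against the product $\gamma(\omega)\gamma(\omega')$, which occurs in no other term. Since $\|\omega\|^2\gamma(\omega)\le1$, the integrand of (A.6) is in every case at most

$$|\hat A|^2+C\Lambda(\omega+\omega')^2\big\{\gamma(\omega)+\gamma(\omega')+\mu^2\gamma(\omega)\gamma(\omega')\big\}. \tag{A.8}$$

Integrating, and using $\gamma*\gamma\le\|\gamma\|_2^2$, we obtain

$$\mathcal N(T)^2\le Cm^{r/2-3}\big(1+\|\gamma\|_1+\mu^2\|\gamma\|_2^2\big).$$

On $\mathbb R^r$, $\|\gamma\|_1$ is $O(\sqrt m)$ for $r=1$, $O(\log m)$ for $r=2$ and $O(1)$ for $r=3,4$. Also $\|\gamma\|_2^2$ is $O(m^{2-r/2})$ for $r\le3$ and $O(\log m)$ for $r=4$. This proves (1), with $\mathcal N(T)^2\le C/m$ when $r=4$.

*Step 3: proof of (2).* Let $R=m^{1/4}$, and let $Z\sim N(0,R^2I_4)$ act as a shift of the $u$-coordinate. Define

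$$T_1(b,b')=E_ZT(b,b'+Z),\qquad T_2(b,b')=E_ZT(b+Z,b'),$$

and evaluate these at $(W_m,W_{6m})$ when no arguments are shown. The smoothing multiplies (A.8) by $e^{-R^2\|\omega'\|^2}$ or $e^{-R^2\|\omega\|^2}$. By (A.5), the bound $|\hat A|\le\Lambda$ and the Cauchy–Schwarz inequality,

$$E_0T_i^2\le Cm^{-1}\big(R^{-4}+R^{-2}\|\gamma\|_2+\mu^2\|\gamma\|_2^2\big)\le Cm^{-7/6}.$$

It remains to bound $E(T-T_i\mid\mathcal G_i)$. A density $\psi$ with Lipschitz constant $\lambda$ satisfies $\|\psi-\psi(\cdot-h)\|_2^2\le2\lambda\|h\|$. Thus, for $H\in L^2$,

$$\Big|\int\{H(b)-E_ZH(b+Z)\}\psi(b)\,db\Big|^2\le C\lambda R\,\|H\|_2^2. \tag{A.9}$$

Let $\mathcal G_1$ be generated by all innovations outside $(5m,6m]$. Given $\mathcal G_1$, the density of $W_{6m}$ is a translate of $\psi_m$, so (A.9) applies with $\lambda=Cm^{-(d+1)/2}$. Averaging then over $W_m$, whose density is at most $Cm^{-d/2}$, gives

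$$E_0|E(T-T_1\mid\mathcal G_1)|^2\le CRm^{-1/2}\mathcal N(T)^2\le Cm^{-5/4}.$$

Let $U$ be the sum of the $v_t$ over $(0,m]\cup(3m,4m]$. Let $\mathcal G_2$ be generated by $U$ and all innovations outside these two intervals. Then $W_{6m}$ is $\mathcal G_2$-measurable, and $W_m$ has conditional density

$$\psi_m(b-W_0)\,\psi_m(U-b+W_0)/\psi_{2m}(U).$$

So (A.9) applies with $\lambda=Cm^{-d-1/2}/\psi_{2m}(U)$. The variable $U$ has density $\psi_{2m}$ and is independent of $\big(T(\cdot,\cdot),\,W_{6m}-U\big)$. Integrating over $U$ cancels the denominator and gives the same bound $CRm^{-1/2}\mathcal N(T)^2$.

The measurability assertions hold because $m\ge q$. ∎

Put $\lambda_N=N^{-3/5}$ if $r\le3$, and $\lambda_N=N^{-9/20}$ if $r=4$.

**Lemma A.6.** *Let $r\le4$ and let $n$ be large. Consider a stage of size $N$ in (2.3), and let $\Delta$ be measurable at its start, with $\|\Delta\|\le\lambda_N$. Then $G=G(\vartheta_0+\Delta)$ satisfies*

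$$E\langle G,\Delta\rangle\ge cE\|\Delta\|^2-C\rho_N^2,\qquad E\|G\|^2\le C(E\|\Delta\|^2+\rho_N^2).$$

*Proof.* Every block of the stage satisfies (A.2), $m\ge n^c$ and $m^{-2}\le C\rho_N^2$. Since $P(\|x_\tau\|>n)\le C/n$ for $\tau\le n$, we have $P(\mathcal A^c)\le C/m$. Hence $E(\|\Delta\|^21_{\mathcal A^c})\le Cm^{-2}$. Lemma A.4 and Young's inequality now give $E\langle T,\Delta\rangle\ge cE\|\Delta\|^2-Cm^{-2}$ for each block. This proves the first bound. For $r\le3$, the second is Lemma A.5(1).

Let $r=4$. Write $T^\circ$ for a block score minus its conditional mean at the start of that block, and $G_m^\circ$ for the corresponding average. By Lemma A.4 the conditional means are $O(\|\Delta\|+N^{-3/5})$, so it suffices to treat the centred scores. Those of disjoint blocks are orthogonal, and hence $E\|G_m^\circ\|^2\le C/N$.

Take $m'<m$ and a block of scale $m$ with score $T$. Let $M_1,M_2$ be the sums of the centred scores of scale $m'$ in its first and second half. Then $E_0M_i=0$ and $E\|M_i\|^2\le Cm/m'^2$. The conditional mean of a block score is a function of $\Delta$ and of $(W,x)$ at the start of that block. Therefore $M_i$ is $\mathcal G_i$-measurable, and Lemma A.5(2) gives

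$$|E\langle T^\circ,M_i\rangle|=|E\langle E(T\mid\mathcal G_i),M_i\rangle|\le Cm^{-1/12}/m'.$$

Summing over the $N/m$ blocks,

$$|E\langle G_m^\circ,G_{m'}^\circ\rangle|\le\frac{mm'}{N^2}\cdot\frac Nm\cdot\frac{Cm^{-1/12}}{m'}\le CN^{-21/20}.$$

There are at least $c\log N$ scales. So the average of the $G_m^\circ$ has second moment at most $C/(N\log N)+CN^{-21/20}\le C\rho_N^2$. ∎

The last two lemmas serve the lower bound.

**Lemma A.7.** *Let $W_0=\eta_t=0$, let $u_t=x_{1t}$, and let $\zeta_t$ be the first coordinate of $x_{2t}$. With $C_0=8+2\sqrt r$, put*

$$\Omega_t=\max\{|\zeta_s-\zeta_t|:\ 1\le s\le n,\ \|u_s-u_t\|\le C_0\}.$$

*Then $E\sum_{t=1}^n\Omega_t^2\le C\rho_n^{-2}$ for large $n$.*

*Proof.* Treating $s>t$ and $s<t$ separately, and reversing time in the second case, gives $E\Omega_t^2\le2a_n$, where

$$a_n=E\max_{j\le n}\zeta_j^2\,1\{\|u_j\|\le C_0\}.$$

For $r=1$, Doob's inequality gives $a_n\le Cn$, as required.

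For general $r$, split the first $j$ steps into two halves. Bound $\zeta_j^2$ by twice the sum of the two squared contributions. For each of them, apply the marginal density bound of Lemma A.1 to the other half. This gives

$$E\,\zeta_j^2\,1\{\|u_j\|\le C_0+1\}\le Cj^{1-r/2}, \tag{A.10}$$

the case of bounded $j$ being trivial. For $r\ge3$, summing (A.10) bounds $a_n$ by $C\sqrt n$, $C\log n$ and $C$ for $r=3$, $r=4$ and $r\ge5$, as required.

Let $r=2$ and $a\ge2n^{1/4}$. Let $\tau_a$ be the first $j$ with $\|u_j\|\le C_0$ and $|\zeta_j|>a$. By Lemma A.1,

$$\sum_{j\le\sqrt n}P(\|u_j\|\le1,\ |\zeta_j|\le\sqrt j)\ge c\log n .$$

The strong Markov property at $\tau_a$ therefore gives

$$c\log n\;P(\tau_a\le n)\le\sum_{j\le2n}P(\|u_j\|\le C_0+1,\ |\zeta_j|>a/2).$$

Integrating against $2a\,da$ and using (A.10) yields $a_n\le4\sqrt n+Cn/\log n$. ∎

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^r$, and let $\kappa_0$ be a fixed smooth radial probability density supported in $B(0,1)$. Define

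$$g_\Pi=\kappa_0*\min\{1,\operatorname{dist}(\cdot,\Pi)\}.$$

The value $g_\Pi(u)$ depends only on the points of $\Pi$ in $B(u,2)$, through their positions relative to $u$. If every relative position moves by at most $a$, then $g_\Pi(u)$ changes by at most $a$. Each derivative of $g_\Pi$ is bounded by a constant depending only on $r$ and its order. Let $\iota$ be the first unit vector of $\mathbb R^r$.

**Lemma A.8.** *Let $g=g_\Pi$ in model (1.2), and $g(u)=\iota^\top u+g_\Pi(u)$ in model (1.1). For $L\ge L_0$, the link $g$ satisfies Assumption B with probability at least $0.95$.*

*Proof.* Only B(b) needs checking. The field $g_\Pi$ is stationary and isotropic. It is not almost surely a constant function, because its values at distant points are independent and nondegenerate. Hence $\dot g_\Pi(0)$ has mean zero and covariance equal to a positive multiple of the identity. In both models, therefore, $E\mathbf g\mathbf g^\top\ge2c_2I$ for some $c_2>0$. All constants in this proof depend only on $r$.

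The integrals of $\mathbf g\mathbf g^\top$ over unit lattice cubes are bounded and identically distributed. They split into $6^r$ classes, each consisting of independent variables. For $j\in\mathbb Z^r$ and integer $l\ge1$, Hoeffding's inequality shows that the average of $\mathbf g\mathbf g^\top$ over $j+[0,l]^r$ is at least $c_2I$, except with probability $Ce^{-cl}$.

For $C_1$ large, these probabilities sum to at most $0.05$ over all $j$ and all $l\ge C_1\log(2+\|j\|)$. For $L$ large, each ball in B(b) contains such a cube with $l=[R/\sqrt r]$. The cube occupies a fixed fraction of the ball and $\mathbf g\mathbf g^\top\ge0$, so B(b) follows. ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 3.1.** All stochastic orders below are uniform over $\mathcal P$.

*Step 1: the target of the pilot.* Put

$$Y_s=\int J\big(f(x_s+w)-y_s,\,w\big)\,dw,\qquad \bar Y=n_1^{-1}\sum_{s\le n_1}Y_s .$$

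With $\mathbf f=(1,\dot f^\top)^\top$, integration by parts gives

$$Y_s=\int\big\{\mathbf f\mathbf f^\top+(f-y_s)\operatorname{diag}(0,\ddot f)\big\}(x_s+w)\,K(w)\,dw .$$

The model implies that $\mathbf f^\top\binom{-\vartheta_0}{I_p}=0$ everywhere. Differentiating this identity gives $\operatorname{diag}(0,\ddot f)\binom{-\vartheta_0}{I_p}=0$ almost everywhere. Hence

$$\bar Y_{12}=\bar Y_{11}\vartheta_0. \tag{B.1}$$

Since $\dot K$ and $\ddot K$ integrate to zero, $Y_s=H(x_s)-e_sH_1(x_s)$, where

$$H(x)=\int J(D_wf(x),w)\,dw,\qquad H_1(x)=\operatorname{diag}\Big(0,\int D_wf(x)\ddot K(w)\,dw\Big).$$

Both functions are bounded.

Let $\ell=[\sqrt n]$ and $s'=s-q-\ell\ge0$. Then $x_s$ is the sum of $W_{s'}$, $V_s$ and an independent variable with density $\psi_\ell$. In computing $E(Y_s\mid\mathcal F_{s'})$, replacing $\psi_\ell$ by $\phi_\ell$ costs $o(1)$. Deleting $V_s$ then costs $O(\ell^{-1/2})$. The term in $e_s$ now has mean zero, and Lemma A.3 gives

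$$E(Y_s\mid\mathcal F_{s'})=\int\phi_\ell(x-W_{s'})\,\mathbf f_*(x)\mathbf f_*(x)^\top dx+o(1).$$

By the smoothed form of B(b), the upper left block is at least $cI$ when $\|W_{s'}\|\le n$ and $n$ is large. With probability tending to one, $\|W_{s'}\|\le n$ for all $s'\le n$.

The variables $Y_s-E(Y_s\mid\mathcal F_{s'})$ have bounded second moments and are orthogonal at lags of at least $q+\ell$. Their average is therefore $o_P(1)$. The first $q+\ell$ terms are negligible, so

$$P(\bar Y_{11}\ge cI)\to1. \tag{B.2}$$

*Step 2: the pilot for $r\le4$.* Rescaling $\tilde J$ does not change $\tilde\vartheta_n$. We may therefore take its summands to be $X_s=J(y_{s+k}-y_s,x_{s+k}-x_s)/\psi_{k-q}(0)$.

Condition on $\mathcal F_s$ and $(V_{s+k},e_{s+k})$. By (A.1) and Lemma A.1, the density of $x_{s+k}-x_s$ on $B(0,1)$ is

$$\psi_{k-q}(0)\big\{1+O\big(k^{-1/2}(1+\|\eta_s\|+\|V_{s+k}\|)\big)\big\}.$$

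Since $Ee_{s+k}=0$ and $\int\ddot K=0$, it follows that $E\|E(X_s\mid\mathcal F_s)-Y_s\|\le Ck^{-1/2}$.

The variables $X_s-E(X_s\mid\mathcal F_s)$ have second moments at most $Ck^d$ and are orthogonal at lags of at least $k$. Their average is $O_P(k^{(d+1)/2}n^{-1/2})=O_P(k^{-1/2})$. Together with (B.1) and (B.2), this gives

$$\tilde\vartheta_n-\vartheta_0=O_P(k^{-1/2}). \tag{B.3}$$

*Step 3: the case $r\ge5$.* Fix $k\ge\max(k_0,q,dL+1)$ so large that $\psi_k\ge k^{-d}$ on $B(0,1)$. Let $X_s$ be the summand of (2.1) with $\psi_k$ in place of $\tilde\psi$. Assumption A(d) gives $E(X_s\mid\mathcal F_s)=Y_s$ exactly. As in Step 2, the average of $X_s-Y_s$ is $O_P(n^{-1/2})$.

Next, $a:=E|\hat\varphi_j(\omega)|^2$ lies between $|\varphi|^2$ and $\min(1,|\varphi|^2+C/n)$. By independence of the groups,

$$E\Big|\prod_j\hat\varphi_j-\varphi^k\Big|^2=a^k-|\varphi|^{2k}\le Cn^{-1}\big(|\varphi|^{2k-2}+n^{-1}\big).$$

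The integral of this over $\|\omega\|\le n^{1/d}$ is $O(n^{-1})$. By A(c), so is the integral of $|\varphi|^{2k}$ over the complement. Thus $E\|\hat\psi-\psi_k\|_2^2\le C/n$.

On $B(0,1)$ we have $|1/\tilde\psi-1/\psi_k|\le C|\hat\psi-\psi_k|$. The estimate $\hat\psi$, the increment $x_{s+k}-x_s$ and the errors are independent. Hence

$$E\Big\|\tilde J-n_1^{-1}\sum_sX_s\Big\|\le CE\int_{B(0,1)}|\hat\psi-\psi_k|\,\psi_k\le Cn^{-1/2}.$$

With (B.1) and (B.2), this proves the theorem for $r\ge5$.

*Step 4: the recursion for $r\le4$.* We compare (2.3) with a truncated recursion. Let $\Delta_1=\tilde\vartheta_n-\vartheta_0$ if this has norm at most $1/N_1$, and let $\Delta_1=0$ otherwise. Since $N_1<2k^{1/3}$, (B.3) shows that the second case has probability tending to zero. Define

$$\Delta_{j+1}'=\Delta_j-\alpha G^{(j)}(\vartheta_0+\Delta_j),\qquad \Delta_{j+1}=\Delta'_{j+1}\,1\{\|\Delta_{j+1}'\|\le\lambda_{N_{j+1}}\},$$

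with no truncation after the last stage. For $\alpha$ small enough, Lemma A.6 gives

$$E\|\Delta_{j+1}\|^2\le E\|\Delta_{j+1}'\|^2\le(1-c\alpha)E\|\Delta_j\|^2+C\rho_{N_j}^2 .$$

Choose $\nu$ with $(1-c\alpha)^\nu\le1/8$. Over the $\nu$ stages of size $N$, the bound on the second moment is divided by eight and increased by at most $C\nu\rho_N^2$. Also $\rho_N^2\le4\rho_{2N}^2$ and $E\|\Delta_1\|^2\le\rho_{N_1}^2$. By induction, $E\|\Delta_{j+1}'\|^2\le C\rho_{N_j}^2$ for all $j$.

By Chebyshev's inequality, the probability that any truncation occurs is at most

$$o(1)+C\sum_j\rho_{N_j}^2/\lambda_{N_j}^2\le o(1)+CN_1^{-1/10}\to0 .$$

Without truncation the two recursions coincide. The last stage has size of order $n$, so

$$P(\|\hat\vartheta_n-\vartheta_0\|>M\rho_n)\le CM^{-2}+o(1).\qquad∎$$

**Proof of Theorem 3.2.** We use the method of two mixed hypotheses [see Tsybakov (2009)]. The idea is that a change of the index can be hidden by deforming the Poisson process along the observed path.

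*Step 1: the hypotheses.* Let $\delta=c_3\rho_n$, with $c_3$ small, and let $\iota'$ be the first unit vector of $\mathbb R^p$. Draw $g$ as in Lemma A.8, independently of the regressors and errors. Under hypothesis $i\in\{0,1\}$, take $\theta_0=i\delta\,\iota\iota'^\top$. In model (1.1), also take $\beta_0=-i\delta\iota'$.

In model (1.1), subtract the observed quantity $\iota^\top x_{1t}$ from $y_t$. In the notation of Lemma A.7, both models then read

$$y_t=g_\Pi(u_t+i\delta\zeta_t\iota)+e_t. \tag{B.4}$$

Let $P_i$ be the law of the data, with $\Pi$ integrated out. We show that the total variation distance $\mathrm{TV}(P_0,P_1)$ is at most $1/5$.

*Step 2: the deformation.* Condition on the regressors. Take a smooth $\varpi\ge0$ supported in $[-1,1]^r$ with $\sum_{j\in\mathbb Z^r}\varpi(u-j)=1$. For each $j\in\mathbb Z^r$, let $t(j)$ be the first time at which $\|u_t-j\|$ attains its minimum over $1\le t\le n$. Put

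$$\bar\zeta(u)=\sum_j\zeta_{t(j)}\varpi(u-j),\qquad\Phi(u)=u+\delta\bar\zeta(u)\iota .$$

If $u\in B(u_t,4)$, every $j$ contributing to this sum satisfies $\|j-u_t\|\le4+\sqrt r$, and hence $\|u_{t(j)}-u_t\|\le C_0$. Therefore

$$|\bar\zeta(u)-\zeta_t|\le\Omega_t,\qquad\|\nabla\bar\zeta(u)\|\le C\Omega_t\qquad\text{on }B(u_t,4). \tag{B.5}$$

Everywhere, $|\bar\zeta|+\|\nabla\bar\zeta\|\le C\max_t|\zeta_t|$.

Let $\mathcal E=\{\delta\max_t|\zeta_t|\le c_4\}$, with $c_4\le1$ small. Doob's inequality gives $P(\mathcal E^c)\le Cn\delta^2\le Cc_3^2$. On $\mathcal E$, the map $\Phi$ is a diffeomorphism that moves each point by at most one. Its Jacobian determinant is $\lambda=1+\delta\,\iota^\top\nabla\bar\zeta\in[1/2,3/2]$.

*Step 3: comparison of the laws.* Work on $\mathcal E$ and let $\mathcal D=\bigcup_tB(u_t,4)$. Put $\Pi'=\Pi\cap\mathcal D$ under hypothesis 0, and $\Pi'=\Phi^{-1}(\Pi)\cap\mathcal D$ under hypothesis 1. These are Poisson processes on $\mathcal D$ with intensities $1$ and $\lambda$. By (B.5), the Kullback–Leibler divergence of the second from the first is

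$$\int_{\mathcal D}(\lambda\log\lambda-\lambda+1)\le\int_{\mathcal D}(\lambda-1)^2\le C\delta^2\sum_t\Omega_t^2 .$$

Under either hypothesis, the mean of $y_t$ in (B.4) is determined by $\Pi'\cap B(u_t,4)$. It is $g_{\Pi'}(u_t)$ under hypothesis 0, and $g_{\Phi(\Pi')}(u_t+\delta\zeta_t\iota)$ under hypothesis 1. For a point $a\in B(u_t,4)$,

$$\Phi(a)-(u_t+\delta\zeta_t\iota)=(a-u_t)+\delta\{\bar\zeta(a)-\zeta_t\}\iota .$$

So for the same configuration $\Pi'$, the two means differ by at most $\delta\Omega_t$.

The errors are standard normal, so the chain rule bounds the divergence between the two joint laws of $(\Pi',y_1,\dots,y_n)$ by $C\delta^2\sum_t\Omega_t^2$. Discarding $\Pi'$ cannot increase it. Pinsker's inequality, Jensen's inequality and Lemma A.7 now give

$$\mathrm{TV}(P_0,P_1)\le P(\mathcal E^c)+C\delta\Big(E\sum_t\Omega_t^2\Big)^{1/2}\le C(c_3^2+c_3)\le\tfrac15$$

for $c_3$ small.

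*Step 4: conclusion.* The two values of $\theta_0$ are $\delta$ apart. Any estimator therefore has error at least $\delta/2$ with probability at least $(1-1/5)/2=0.4$ under one of the two mixtures. By Lemma A.8, links violating Assumption B account for at most $0.05$ of this probability. Hence some admissible $(\vartheta_0,g)$ has error probability at least $0.35$. The two values of $\beta_0$ are also $\delta$ apart, so the same argument applies to $\beta_0$. All links used have the stated smoothness. ∎

**Proof of Theorem 4.1.** Let $h$ be bounded and square integrable on $\mathbb R^r$, with $r\ge3$. For any $\theta$ and $t\ge k_0$, A(c) and Fourier inversion bound the density of $u_t(\theta)$ by $Ct^{-r/2}$. Hence

$$\sum_{t\ge1}E\,h(u_t(\theta))^2\le k_0\|h\|_\infty^2+C\|h\|_2^2\sum_{t\ge k_0}t^{-r/2}<\infty. \tag{B.6}$$

For (1), compare $g=\sum_{j=1}^r\cos u_j$ with $g+h$, where $h$ is a small smooth compactly supported function that is nonzero at the given point. Both links satisfy Assumption B when $L_0$ is large. For (2), compare two values of $\theta_0$ and apply (B.6) to each, with $h=g$.

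In both cases (B.6) bounds the Kullback–Leibler divergence between the two laws of the data, uniformly in $n$. No test between them can then have both error probabilities tending to zero, whereas a consistent estimator would provide such a test. ∎
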